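# Positional Knapsack Problem with small values: NP-hardness and an ETH-tight algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Binary Knapsack Problem is solvable in polynomial time when the item values are small integers. We show that the Positional Knapsack Problem (PKP) is NP-hard even when its $n$ items have values $1,2,\dots,n$. We also determine how its complexity depends on the largest value $V$, for integer values. PKP can be solved in time $2^{O(V)}$ times a polynomial and, under the Exponential Time Hypothesis, not in time $2^{o(V)}$ times a polynomial. Under the Strong Exponential Time Hypothesis, linear dependence on the capacity, or on $1/\varepsilon$ for an approximation scheme, cannot be improved by a polynomial factor. This holds for values $1,\dots,n$, even if an extra factor $2^{o(n)}$ is allowed.

*Keywords:* Knapsack; NP-Hardness; Lower Bounds; Parameterized Algorithms

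## 1. Introduction

An advertisement earns more near the top of a banner than near the bottom. Pedrosa, da Silva and Schouery [11] model this effect with the Positional Knapsack Problem (PKP). If advertisements are priced on a short scale, the values are small integers, and the Binary Knapsack Problem (KP) is then easy. We ask whether small values also make PKP easy.

An instance $I$ has a capacity $L$ and $n$ items, where item $i$ has value $v_i$ and size $s_i\le L$. All these numbers are positive integers. A solution is a sequence of distinct items whose total size, called its *fullness*, is at most $L$. An item $i$ preceded by items of total size $h_i$ gains $v_i(L-h_i)$, and the total gain is to be maximized. We write $V=\max_i v_i$ and $P=\sum_i v_i$, and we denote the encoding length by $\|I\|$.

Pedrosa et al. [11] announced that PKP is NP-hard, and gave an FPTAS and an exact algorithm whose time is polynomial in $n$, $L$ and $V$. The proofs appear in [4], which also treats more general gain functions. Their reduction for PKP sets each value equal to the corresponding size, so it needs exponentially large values. For equal values, they observe that a greedy algorithm is optimal [4]. To our knowledge, the case of polynomially bounded values was open, and no algorithm with running time $g(V)\,\|I\|^{O(1)}$ was known. The objective of PKP is a half-product [2], and approximation schemes for half-products with a knapsack constraint are studied in [8]. Mnich and Wiese [10] give parameterized algorithms for the related problem of scheduling with rejection.

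KP is solved in time $O(nP)$ because, among solutions with the same total value, only the least full one matters [6]. Table 1 shows why this fails for PKP. With $L=628$, the solutions $\{2,3\}$ and $\{1,4\}$ both have total value 5. The first has fullness 516 and gain 2564, while the second has fullness 628 and gain 2788, so neither dominates the other.

| $i=v_i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $s_i$ | 88 | 192 | 324 | 540 |

*Table 1: The instance of Section 3.1 for $n=4$, after scaling.*

We extend this example to $n/4$ independent choices, all with the same rate of exchange between fullness and gain. This proves that PKP is NP-hard even when $v_i=i$ for every $i$ (Theorem 1). Thus, unless $\mathrm{P}=\mathrm{NP}$, the dependence on $L$ cannot be removed from the pseudo-polynomial algorithm of [11]. The classical route to an FPTAS, which makes the values small and then solves the problem exactly, is closed for the same reason.

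The construction also gives running-time lower bounds under the Exponential Time Hypothesis (ETH) and its strong form (SETH). Under ETH, the dependence on the values cannot be $2^{o(V)}$ or $2^{o(\sqrt P)}$. Under SETH, the exponent 1 of $L$ and of $1/\varepsilon$ is optimal (Theorem 2). Finally, we match the ETH bounds up to the constant in the exponent (Theorem 3). The main step is to show that an instance has only $2^{O(V)}$ essentially different near-optimal solutions, however many items it contains.

## 2. Preliminaries

Let $\tau_i=s_i/v_i$ be the *ratio* of item $i$, that is, the inverse of its efficiency.

**Lemma 1** ([4, 11]). *The gain of a set of items is maximized by packing it in non-decreasing order of ratio.*

We number the items so that $\tau_1\le\dots\le\tau_n$ and identify a set of items with a vector $x\in\{0,1\}^n$. Let $v(x)=\sum_i v_ix_i$ and $s(x)=\sum_i s_ix_i$. The gain of a feasible $x$ is

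$$f(x)=L\,v(x)-\sum_{i<j}s_iv_jx_ix_j. \tag{1}$$

We use this formula for infeasible $x$ too, and denote the optimal gain by OPT. Running times of algorithms count arithmetic operations on numbers of polynomial length.

A solution is *canonical* if, for each value $v$, it packs the first $k_v$ items of value $v$ for some count $k_v$. Replacing an item with one of the same value and no larger size preserves feasibility and does not decrease the gain. Hence every solution can be made canonical without changing its counts or losing gain.

Storing the best gain for each prefix of the items and each fullness solves PKP in time $O(nL)$, after sorting. We also need the following routine variant of the schemes in [6, 11].

**Lemma 2.** *Suppose that some items are required and some are forbidden, and let $\Delta>0$. In time $O(n+n^3LV/\Delta)$, one can find a feasible solution that obeys these restrictions and whose gain is within $\Delta$ of the best such solution, or report that none exists.*

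*Proof.* Round the gain of each packed item down to a multiple of $\Delta/n$. There are $O(1+n^2LV/\Delta)$ possible rounded totals. Process the items in order, extending the stored solutions in every feasible and permitted way. For each rounded total, keep one solution of least fullness.

Smaller fullness never lowers the gain of the next item. By induction, for every feasible and permitted solution on the first $i$ items, some stored solution has no larger fullness and no smaller rounded gain. Rounding loses at most $\Delta$ in total. ∎

Since $\mathrm{OPT}\ge LV$, taking $\Delta=\varepsilon LV$ gives an FPTAS with running time $O(n^3/\varepsilon)$.

## 3. NP-hardness

In this section, $n=4m$ and $v_i=i$, and sizes are rational until the last step. The $j$-th *block* consists of items $4j-3,\dots,4j$. A vector $x$ is *regular* if, in each block, it packs exactly the outer pair $\{4j-3,4j\}$ or exactly the inner pair $\{4j-2,4j-1\}$. We record these choices as $z_j=1$ and $z_j=0$, respectively.

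We study the gain with a reward of $n/2$ per unit of unused capacity:

$$g(x)=f(x)+\frac n2\,(L-s(x))=L\Big(\frac n2+v(x)\Big)-\sum_i x_is_i\Big(\frac n2+\sum_{j>i}jx_j\Big). \tag{2}$$

### 3.1. An instance with many ties

For $0\le i\le n$, define

$$U_i=n+\sum_{j=i+1}^n j,\qquad \theta_i=\prod_{j=1}^i\Big(1+\frac1{U_j}\Big),\qquad r_i=i\,\theta_i .$$

The *base instance* has sizes $r_1,\dots,r_n$. Since $U_i\le n^2$, consecutive ratios $\theta_i$ increase by at least $n^{-2}$. We have

$$\sum_{j\ge i}r_j=\theta_iU_i\qquad(1\le i\le n). \tag{3}$$

This is clear for $i=n$, and it follows by downward induction from $i\theta_i+\theta_{i+1}U_{i+1}=\theta_i(i+U_{i+1}+1)=\theta_iU_i$.

For $0\le t<n$, the slopes

$$\mu_t=r_{t+1}-r_t=\theta_t\Big(1+\frac{t+1}{U_{t+1}}\Big)$$

are increasing. Put $\alpha_0=\mu_0>1$ and $\alpha_t=\mu_t-\mu_{t-1}$ for $t\ge1$, and let $\kappa_t=\sum_{l\le t}l\alpha_l$. For $t\ge1$,

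$$\kappa_t\ge\alpha_t\ge \frac{t+1}{U_{t+1}}-\frac t{U_t}\ge n^{-2}.$$

Let $L_0=\frac12\sum_i r_i$. The next lemma is the core of the reduction.

**Lemma 3.** *Consider the base instance with any capacity $L$ such that $|L-L_0|\le0.46$. Then $g$ has the same value on all regular vectors, and it is smaller by at least $1/(2n^2)$ on every other vector of $\{0,1\}^n$.*

*Proof.* Substitute $x_i=(1+\sigma_i)/2$, with $\sigma_i=\pm1$. By (3), the coefficient of $\sigma_i$ in $4g$ is

$$2Li-r_iU_i-i\sum_{j<i}r_j=2(L-L_0)\,i .$$

The quadratic part of $4g$ is $-\sum_{i<j}jr_i\sigma_i\sigma_j$. We write it in terms of squares. We have $r_i=\sum_{t<i}\alpha_t(i-t)$ and $\sum_{t<i}\kappa_t=\sum_{t<i}t\alpha_t(i-t)$. Therefore, for $i\le j$,

$$jr_i=\sum_{t=0}^{i-1}\big(\alpha_t(i-t)(j-t)+\kappa_t\big).$$

Define $N_t=\sum_{i>t}\sigma_i$ and $X_t=\sum_{i>t}(i-t)\sigma_i$, so that $X_t=X_{t+1}+N_t$ and $X_n=N_n=0$. Using $\sigma_i^2=1$ and $\kappa_0=0$, we obtain

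$$8g=\text{const}-\big(\alpha_0X_0^2-4(L-L_0)X_0\big)-\sum_{t=1}^{n-1}\big(\alpha_tX_t^2+\kappa_tN_t^2\big). \tag{4}$$

In a regular vector, each block has signs $\pm(+,-,-,+)$. Working down from $t=n$ gives the following values.

| $t \bmod 4$ | 0 | 3 | 2 | 1 |
|---|---|---|---|---|
| $N_t^2$ | 0 | 1 | 0 | 1 |
| $X_t^2$ | 0 | 1 | 1 | 0 |

So (4) is constant on regular vectors. Moreover, the parities of $N_t$ and $X_t$ do not depend on $\sigma$. Hence each square is either equal to its entry in the table or exceeds it by at least 4.

If a square with $t\ge1$ exceeds its entry, its term lowers $8g$ by at least $4/n^2$. If $X_0\ne0$, then $|X_0|\ge2$, and the term for $t=0$ lowers $8g$ by at least $|X_0|(|X_0|-1.84)\ge0.32\ge4/n^2$.

It remains to show that $x$ is regular if neither event occurs. In that case, for each block $j$:

- $N_{4j}=N_{4j-2}=0$ gives $\sigma_{4j-1}=-\sigma_{4j}$.
- $0=X_{4j-3}-X_{4j}=N_{4j-3}+N_{4j-2}+N_{4j-1}$ gives $\sigma_{4j-2}=-\sigma_{4j}$.
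- $0=X_{4j-4}-X_{4j-3}=N_{4j-4}$ gives $\sigma_{4j-3}=\sigma_{4j}$. ∎

In block $j$, the outer pair is larger than the inner pair by $b_j=\mu_{4j-1}-\mu_{4j-3}>0$. We bound the sum of these differences. Since $U_i\ge n(n-i+1)/2$, we have $\ln\theta_n=O(\log n/n)$. Thus, as $n\to\infty$, we have $\mu_0\to1$ and $\mu_{n-k}\to1+1/k$ for each fixed $k\ge1$. The slopes are increasing, so

$$\sum_j b_j\le(\mu_{n-1}-\mu_0)-(\mu_{n-3}-\mu_{n-5})\longrightarrow\frac{13}{15}.$$

Fix a constant $m_0\ge3$ such that $\sum_jb_j\le0.9$ and $\theta_n\le2$ for all $m\ge m_0$.

### 3.2. The reduction

We hide a Subset Sum instance in the low-order digits of the differences $b_j$. Let $\rho=n^{-8}$, and let $\beta_j=\lceil b_j/\rho\rceil\in\{1,\dots,n^8\}$ represent their high-order digits. These numbers depend only on $m$ and are computable in time polynomial in $m$.

**Lemma 4.** *Let $m\ge m_0$, and let $a_1,\dots,a_m$, $c$ and $B\le\sum_j\beta_j$ be non-negative integers. Put $A=1+c+\sum_ja_j$. In polynomial time, one can build an integer $K$ and an instance of PKP with values $1,\dots,n$ and capacity $L\le2An^{13}$ such that $\mathrm{OPT}\ge K$ if and only if some $z\in\{0,1\}^m$ satisfies*

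$$\sum_j\beta_jz_j=B\qquad\text{and}\qquad\sum_ja_jz_j=c. \tag{5}$$

*Proof.* By the choice of $A$, system (5) is equivalent to $\sum_j(A\beta_j+a_j)z_j=AB+c$. Define

$$\eta=\frac\rho A,\qquad d_j=\eta(A\beta_j+a_j)-b_j\in[0,2\rho],\qquad p_j=\frac{d_jU_{4j}}{8j}.$$

Perturb the outer pair of each block by setting

$$\hat s_{4j-3}=r_{4j-3}-p_j,\qquad \hat s_{4j}=r_{4j}+d_j+p_j,$$

and keep $\hat s_i=r_i$ for the inner items. Each size changes by at most $n^{-6}$, so the ratios remain increasing. Choose the capacity

$$\hat L=L_0-\tfrac12\sum_jb_j+\eta(AB+c).$$

Since $0\le\eta(AB+c)\le\sum_jb_j+(m+1)\rho$, we have $|\hat L-L_0|\le0.46$.

The inner pairs have total size $L_0-\frac12\sum_jb_j$. Thus, for regular $x$,

$$\hat s(x)-\hat L=\eta\Big(\sum_j(A\beta_j+a_j)z_j-AB-c\Big). \tag{6}$$

This is an integer multiple of $\eta$, and it is zero exactly when (5) holds.

Let $\hat f$ and $\hat g$ be (1) and (2) for sizes $\hat s$ and capacity $\hat L$. Let $K_0$ be the common value in Lemma 3 for capacity $\hat L$. A regular vector packs half of the value of each block, so $n/2+\sum_{i>4j}ix_i=U_{4j}/2$. By (2), the perturbation of a packed outer pair changes $g$ by

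$$p_j\Big(\frac{U_{4j}}2+4j\Big)-(d_j+p_j)\frac{U_{4j}}2=0 .$$

On any other vector, the perturbation changes $g$ by at most $n\cdot n^{-6}\cdot n^2\le1/(4n^2)$. Therefore

$$\hat g(x)=K_0\ \text{ for regular }x,\qquad \hat g(x)\le K_0-\frac1{4n^2}\ \text{ otherwise.} \tag{7}$$

To obtain integers, let $M=An^{11}=n^3/\eta$ and set

$$s_i=\lfloor M\hat s_i\rfloor,\qquad L=\lceil M\hat L\rceil,\qquad K=\lceil MK_0\rceil.$$

The ratios are still increasing, and $1\le s_i\le L\le2Mn^2$. After any set of items is packed, the remaining capacity exceeds $M$ times its unrounded counterpart by an amount in $[0,n+1]$. Consequently:

- $0\le f(x)/M-\hat f(x)\le n^3/M=\eta$ for every $x$;
- every $x$ with $\hat s(x)\le\hat L$ is feasible;
- every feasible $x$ has $\hat s(x)-\hat L<\eta$.

If $z$ satisfies (5), the corresponding regular vector has $\hat s(x)=\hat L$ and $\hat f(x)=K_0$. It is feasible and its gain is an integer, so $f(x)\ge K$.

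Conversely, let $x$ be feasible with $f(x)\ge K$. Then

$$K_0-\eta\le\hat f(x)=\hat g(x)+\frac n2\big(\hat s(x)-\hat L\big).$$

If $x$ is not regular, (7) bounds the right-hand side by $K_0-1/(4n^2)+n\eta/2$, which is less than $K_0-\eta$ because $\eta\le n^{-8}$. If $x$ is regular and violates (5), then (6) and feasibility give $\hat s(x)-\hat L\le-\eta$. The right-hand side is then at most $K_0-n\eta/2<K_0-\eta$. Hence $x$ is regular and satisfies (5). ∎

**Theorem 1.** *The decision version of PKP is NP-complete even when $v_i=i$ for every item $i$.*

*Proof.* Membership in NP is clear. Take a Subset Sum instance with positive integers $c_1,\dots,c_k$ and target $c_0$. We arrange for the first equation of (5) to follow from the second.

Choose $q=O(\log(k+1))$ such that $m=kq\ge m_0$ and $2^q>q(4m)^8+1$. Split $\{1,\dots,m\}$ into $k$ groups of size $q$. By the pigeonhole principle, each group $l$ has two distinct subsets with the same $\beta$-sum, and exhaustive search finds them in polynomial time. Removing their intersection leaves disjoint nonempty sets $J_l,J_l'$ with a common $\beta$-sum $B_l$. Pick $j_l\in J_l$ and consider the following equations over $z\in\{0,1\}^m$:

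- $z_j+z_{j'}=1$ for every $l$, every $j\in J_l$ and every $j'\in J'_l$;
- $z_j=0$ for every $j$ outside all the sets $J_l\cup J_l'$;
- $\sum_lc_lz_{j_l}=c_0$.

The first two families say that $z$ selects exactly $J_l$ or exactly $J'_l$ in each group. So the system is solvable if and only if the Subset Sum instance is, and every solution has $\sum_j\beta_jz_j=B:=\sum_lB_l$.

Multiply the equations by distinct consecutive powers of $3+\sum_{l=0}^kc_l$ and add them. No carries occur, so we get an equivalent single equation $\sum_ja_jz_j=c$ with non-negative coefficients of polynomial length. Now apply Lemma 4. ∎

## 4. Lower bounds on the running time

We use two results on Subset Sum with $m$ numbers and target $c$.

- Under ETH, it cannot be solved in time $2^{o(m)}$ times a polynomial in the input length [7].
- Under SETH, for every $\gamma>0$ there is $\zeta>0$ such that it cannot be solved in time $O(c^{1-\gamma}2^{\zeta m})$ [1].

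**Theorem 2.** *The following hold even for instances with $v_i=i$ for every item $i$.*

*(a) Under ETH, PKP cannot be solved in time $2^{o(V)}\|I\|^{O(1)}$, nor in time $2^{o(\sqrt P)}\|I\|^{O(1)}$.*

*(b) Under SETH, for every $\gamma\in(0,1)$ there is $\xi>0$ such that PKP has no exact algorithm with running time $L^{1-\gamma}2^{\xi n}\|I\|^{O(1)}$, and no $(1-\varepsilon)$-approximation scheme with running time $(1/\varepsilon)^{1-\gamma}2^{\xi n}\|I\|^{O(1)}$.*

*Proof.* Take a Subset Sum instance $a_1,\dots,a_m$ with target $c\ge1$. Discard the numbers larger than $c$, and pad with zeros if necessary so that $m\ge m_0$. Apply Lemma 4 for each $B\in\{0,\dots,\sum_j\beta_j\}$. This gives $O(m^9)$ instances of PKP with

$$n=V=4m,\qquad P=O(m^2),\qquad L=O(c\,m^{14}).$$

The Subset Sum instance is solvable if and only if one of them reaches its threshold. Part (a) follows.

An exact algorithm as in (b) would solve Subset Sum in time

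$$c^{1-\gamma}2^{4\xi m}(m+\log c)^{O(1)}=O\big(c^{1-\gamma/2}\,2^{5\xi m}\big),$$

which contradicts SETH for sufficiently small $\xi$. Gains are integers and $\mathrm{OPT}\le n^2L$, so an approximation scheme run with $\varepsilon=1/(2n^2L)$ is exact. It gives the same contradiction. ∎

The algorithms of Section 2, with running times $O(nL)$ and $O(n^3/\varepsilon)$, show that the exponents of $L$ and $1/\varepsilon$ in (b) are tight.

## 5. Exact algorithm

We now match Theorem 2(a) on arbitrary instances. Let

$$\delta=\frac{L}{200\,n^2V^2},$$

and call a solution *good* if it is feasible, canonical, and has gain at least $\mathrm{OPT}-\delta$. We show that there are only $2^{O(V)}$ good solutions, and then we list them.

The analysis adapts three known ideas: the concave form of a half-product objective [2, 8], the use of reduced costs to isolate a core of undecided items [3], and the fact that integer points of equal parity have an integer midpoint [5].

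For $x\in[0,1]^n$ and $t\ge0$, let $y_x(t)=\sum_{i:\tau_i>t}v_ix_i$. Then

$$\int_0^\infty y_x=s(x),\qquad \int_0^\infty y_x^2=\sum_{i,j}v_iv_j\min(\tau_i,\tau_j)\,x_ix_j.$$

Define the concave quadratic function

$$F(x)=L\,v(x)+\frac12\sum_iv_is_ix_i-\frac12\int_0^\infty y_x^2+V\,(L-s(x)).$$

By (1), $F(x)=f(x)+V(L-s(x))$ for binary $x$. In particular, $F(x)\ge f(x)$ for feasible binary $x$.

Let $\bar x$ maximize $F$ over $[0,1]^n$, and write $\bar y=y_{\bar x}$. This point is used only in the analysis. The $i$-th partial derivative of $F$ at $\bar x$ is $v_i\psi_{v_i}(\tau_i)$, where

$$\psi_v(t)=L-\int_0^t\bar y-\Big(V-\frac v2\Big)t\qquad(1\le v\le V).$$

Thus $\bar x_i=1$ if $\psi_{v_i}(\tau_i)>0$, and $\bar x_i=0$ if $\psi_{v_i}(\tau_i)<0$. Expanding $F$ around $\bar x$ gives, for every $x\in[0,1]^n$,

$$F(\bar x)-F(x)=\sum_iv_i\,|\psi_{v_i}(\tau_i)|\,|x_i-\bar x_i|+\frac12\int_0^\infty(y_x-\bar y)^2. \tag{8}$$

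Each $\psi_v$ is continuous and piecewise linear, with $\psi_v(0)=L$ and slopes between $-2nV$ and $-V/2$. Let $T>0$ be the zero of $\psi_V$. Then $L\le2nVT$, and hence

$$\delta\le \frac{T}{100\,nV}. \tag{9}$$

Since $\psi_v\le\psi_V$, we have $\bar x_i=0$ whenever $\tau_i>T$. So $\bar y$ vanishes from $T$ on, and $\psi_V(T)=0$ gives $s(\bar x)=L-VT/2$.

**Lemma 5.** $\mathrm{OPT}\ge F(\bar x)-2V^2T$.

*Proof.* Round the fractional coordinates of $\bar x$ in decreasing order of index, obtaining a binary vector $x$. Round up whenever this keeps $\sum_{j\ge i}v_j(\bar x_j-x_j)$ non-negative, and round down otherwise. This sum always stays in $[0,V)$. Therefore $0\le\bar y-y_x<V$ on $[0,T)$, and both functions vanish from $T$ on.

It follows that $x$ is feasible and $L-s(x)\le3VT/2$. Only coordinates with zero derivative were changed, so (8) gives $F(\bar x)-F(x)\le V^2T/2$. Finally, $f(x)=F(x)-V(L-s(x))\ge F(\bar x)-2V^2T$. ∎

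Call item $i$ *critical* if $|\psi_{v_i}(\tau_i)|\le T/32$, and let $\omega=T/(32nV)$. Critical items of different values have well-separated ratios.

**Lemma 6.** *Every critical item has ratio greater than $T/4$. If $i$ and $j$ are critical and $v_i<v_j$, then $\tau_j\ge\tau_i+\omega$.*

*Proof.* For $t\le T/4$,

$$\psi_v(t)\ge\psi_V(t)-\frac{Vt}2\ge\frac{V(T-t)}2-\frac{Vt}2>\frac T{32},$$

which proves the first claim. For the second,

$$\psi_{v_j}(\tau_i)\ge\psi_{v_i}(\tau_i)+\frac{\tau_i}2\ge\frac{3T}{32}\ge\psi_{v_j}(\tau_j)+\frac T{16}.$$

The claim follows because $\psi_{v_j}$ is decreasing and $2nV$-Lipschitz. ∎

**Lemma 7.** *The good solutions have $2^{O(V)}$ different restrictions to the non-critical items.*

*Proof.* List the non-critical items of value $v$ in order. Since $\psi_v$ is decreasing, $\bar x$ equals 1 on a prefix of this list and 0 on the rest. A canonical solution $x$ also packs a prefix of the list. Let $D_v\in\mathbb Z$ be the difference between the lengths of the two prefixes. The vector $D$ determines the restriction of $x$.

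If $x$ is good, Lemma 5 and (9) give $F(\bar x)-F(x)\le3V^2T$. By (8), $\sum_vv|D_v|\le96V^2$. The number of integer vectors satisfying this inequality is at most

$$e^{96V}\prod_{v=1}^V\sum_{k\in\mathbb Z}e^{-v|k|/V}\le e^{96V}\prod_{v=1}^V\frac{3V}v\le(3e^{97})^V. \qquad ∎$$

**Lemma 8.** *Two good solutions are equal if they agree on the non-critical items and their counts have the same parity for every value.*

*Proof.* Suppose that $x\ne x'$ are such solutions, with counts $k_v$ and $k'_v$. Let $x''$ be the canonical solution with counts $(k_v+k_v')/2$. We show that $x''$ is feasible and has gain greater than OPT.

Let $n_v(t)$ be the number of items of value $v$ with ratio at most $t$. Then $x$ packs $z_v(t)=\max(0,k_v-n_v(t))$ items of value $v$ with ratio greater than $t$. Define $z'$ and $z''$ in the same way. By convexity, $2z''(t)\le z(t)+z'(t)$ in every coordinate. Hence $2y_{x''}\le y_x+y_{x'}$, and $x''$ is feasible. Also, $2v(x'')=v(x)+v(x')$.

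The gain can be written as

$$f(x)=L\,v(x)-\int_0^\infty E(z(t))\,dt,\qquad E(z)=\frac12\Big(\sum_vvz_v\Big)^2-\frac12\sum_vv^2z_v .$$

For a non-negative integer vector $z$, $E(z)$ is the sum of the products of values over all unordered pairs of counted items. So $E$ is non-decreasing on such vectors. For each $t$, choose non-negative integer vectors $u\le z(t)$ and $u'\le z'(t)$ with $u+u'=2z''(t)$. Then

$$\frac{E(z(t))+E(z'(t))}2\ge\frac{E(u)+E(u')}2=E(z''(t))+\frac18\Big(\sum_vv(u_v-u'_v)\Big)^2. \tag{10}$$

Let $w$ be the largest value with $k_w\ne k'_w$. Let $t_0$ be the least ratio of an item of value $w$ on which $x$ and $x'$ differ. All items on which they differ are critical. By Lemma 6, $t_0>\omega$, and all such items with other values have ratio at most $t_0-\omega$.

Now take $t\in(t_0-\omega,t_0)$. For $v\ne w$, we have $z_v(t)=z'_v(t)=z''_v(t)$. For $w$, we have $n_w(t)\le\min(k_w,k'_w)$, so $z_w(t)+z'_w(t)=2z''_w(t)$ and $|z_w(t)-z'_w(t)|\ge2$. Thus $u=z(t)$ and $u'=z'(t)$, and the last term of (10) is at least $1/2$. Integrating (10) and using (9),

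$$f(x'')\ge\frac{f(x)+f(x')}2+\frac\omega2\ge\mathrm{OPT}-\delta+\frac T{64\,nV}>\mathrm{OPT},$$

a contradiction. ∎

**Theorem 3.** *PKP can be solved deterministically in time $2^{O(V)}n^6$, and also in time $2^{O(\sqrt P)}n^{O(1)}$.*

*Proof.* There are $2^V$ parity patterns, so Lemmas 7 and 8 give at most $2^{O(V)}$ good solutions. We search for them by successive fixing, in the manner of Lawler [9]. Every call to Lemma 2 uses $\Delta=\delta/2$ and takes time $O(n^5V^3)$.

A first call, without restrictions, returns a gain $G\in[\mathrm{OPT}-\delta/2,\mathrm{OPT}]$. We then build a search tree whose nodes at depth $v$ fix the counts $k_1,\dots,k_v$. For each $w\le v$, such a node requires the first $k_w$ items of value $w$ and forbids the other items of that value. We call Lemma 2 at each generated node. The node is kept, and its children are generated, only if the call returns a gain of at least $G-\delta/2$.

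Every node consistent with a fixed optimal canonical solution is kept. So the best solution at depth $V$ is optimal. Conversely, a kept node has a feasible completion with gain at least $\mathrm{OPT}-\delta$, and making this completion canonical gives a good solution with the same counts. Distinct nodes at the same depth therefore correspond to distinct good solutions. Hence each depth has $2^{O(V)}$ kept nodes, each with at most $n+1$ children. This proves the first bound.

For the second bound, a canonical solution is determined by its multiset of values, which is a partition of an integer not exceeding $P$. There are $2^{O(\sqrt P)}$ such partitions, and we try them all. ∎

By Theorem 2(a), both exponents are optimal up to a constant factor under ETH. The constant obtained in Lemma 7 is large, and we have not tried to reduce it.
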